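# Averaged ADMM Decoding of Regular LDPC Codes with Bounded LLRs: Sublogarithmically Many Iterations up to the LP Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the number of iterations that the alternating direction method of multipliers (ADMM) needs in linear programming (LP) decoding. Consider a $(d_v,d_c)$-regular LDPC code with $3\le d_v<d_c$, at any fixed noise level below the LP threshold. The channel is the binary symmetric channel, or the Gaussian channel with log-likelihood ratios (LLRs) clipped at a sufficiently large constant. The decoder runs ADMM with any fixed penalty parameter and rounds the average of its first $T$ iterates. We prove that a bit whose decoding neighborhood has at most one cycle is wrong with probability at most $C\exp(-cT^{\nu})$, where $\nu=1+\log(d_v-1)/\log(d_c-1)>1$. Hence $O((\log n)^{1/\nu})$ iterations recover the whole codeword with high probability, for almost every regular code of length $n$. We also show that the bit error bound fails on the Gaussian channel without clipping.**

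## I. Introduction

Barman *et al.* [1] proposed ADMM as a message-passing solver for the LP decoder of Feldman *et al.* [2]. Its cost is the cost of an iteration times the number of iterations. Zhang and Siegel [3] reduced the first factor with a fast projection onto the check polytope. They also observed that 100 to 200 iterations reproduce the error rate of exact LP decoding on a code of length 1057. This paper studies how the second factor grows with the block length $n$.

The guarantee in [1] is an error of $O(n/T)$ in the objective after $T$ iterations. It comes from a general theorem about the averaged iterate [4]. Burshtein [5] obtained a linear-time approximation of the objective by coordinate ascent. An error of $O(n/T)$ gives at best a fraction $O(1/T)$ of wrong bits, so it ensures a correct frame only after order $n$ iterations. Linear convergence rates for first-order LP solvers [6] depend on condition numbers of the instance, and the high-probability bounds for random LPs in [7] are polynomial in the dimension.

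Weighted min-sum decoders provably find the LP solution quickly when a local-optimality certificate exists [8], [9]. For $(3,6)$-regular codes of logarithmic girth, this covers crossover probabilities up to $0.05$. Those proofs, like density evolution, need independent incoming messages. In ADMM a variable sends the same value to all its checks, and the checks have memory, so the messages are dependent even on a tree.

We show that, for regular codes and bounded LLRs, the bit error probability of the averaged iterate decays faster than exponentially in $T$, as long as the decoding neighborhood has at most one cycle. This holds at every noise level below the LP threshold. For random $(3,6)$-regular codes, $O((\log n)^{0.7})$ iterations decode the frame. The updates are exactly those of [3], and only the output rule differs. We know of no earlier subpolynomial bound on the number of ADMM iterations at any fixed positive noise level.

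The proof rests on an energy balance. To stay wrong for a long time, a set of checks must spend energy in the subtrees around it. We bound this energy from below *uniformly over the inputs outside each subtree*. The bounds for disjoint subtrees are then independent, although the messages are not.

Several ingredients are borrowed. The energy inequality is a nodewise form of the nonexpansiveness of ADMM [10]. We use dual witnesses [11], the exchange of noise for LP slack [12], skinny trees [8], [13], and the weights of the canonical completion [14]. We also use two standard methods: testing local rules on random regular graphs, as in [15], and counting connected clusters, as in [16].

Section II describes the decoder and states the results. Section III analyzes a single subtree, and Section IV derives the error bounds. Section V lists what remains open.

## II. Formulation of LP Decoding and Main Results

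### A. LP Decoding and Its Threshold

All Tanner graphs are simple and $(d_v,d_c)$-regular, with $3\le d_v<d_c$. Put
$$a=d_v-1,\qquad b=d_c-1,\qquad \nu=1+\frac{\log a}{\log b}\in(1,2).$$
The letters $i$, $j$ and $e,f$ denote variables, checks and edges, and $N_j$ is the set of variables of check $j$. The check polytope $\mathcal P$ is the convex hull of the even-weight vectors in $\{0,1\}^{d_c}$. Given an LLR vector $\gamma$, the LP decoder solves
$$\text{minimize } \langle\gamma,x\rangle\quad\text{subject to } x_{N_j}\in\mathcal P\ \text{ for all } j.\tag{1}$$

The channel is memoryless and symmetric, the LLRs may be clipped symmetrically, and we assume $\Pr(\gamma_i=0)=0$. Both (1) and Algorithm 1 below commute with the reflection $x_i\mapsto1-x_i$, $\gamma_i\mapsto-\gamma_i$ on the support of a codeword. We therefore assume that the zero word is sent, so the $\gamma_i$ are i.i.d.

A sequence of graphs is *locally tree-like* if, for each fixed radius, the fraction of nodes whose ball contains a cycle tends to zero.

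*Definition 1:* A vector $\gamma$ has *margin* $\beta$ if $\langle\gamma,x\rangle\ge\beta\|x\|_1$ for every feasible $x$ in (1). A distribution of finite variance is *LP-decodable* if, for some $\beta>0$ and some locally tree-like sequence, an i.i.d. vector has margin $\beta$ with probability bounded away from zero.

For the binary symmetric channel (BSC), the *LP threshold* $p^*$ is the supremum of the $p<1/2$ at which LP decoding succeeds with probability tending to one on some locally tree-like sequence. Define $\sigma^*$ in the same way for the additive white Gaussian noise channel (AWGNC). These numbers are at least the LP thresholds of the random regular ensemble and of every regular family of growing girth. The BSC case of the next statement is essentially [12, Th. 8.1].

*Proposition 1:* The LLR distribution is LP-decodable on the BSC with $p<p^*$ and on the AWGNC with $\sigma<\sigma^*$. In the second case it remains so after clipping at any sufficiently large level.

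*Proof:* The vectors of margin $0$ form a closed convex cone $\mathcal K$, which is preserved when coordinates increase. Suppose that $\Pr(\gamma'\in\mathcal K)\to1$, where the pairs $(\gamma_i,\gamma_i')$ are i.i.d. and
$$\mathbb E[\gamma_i'\mid\gamma_i]\le\gamma_i-2\beta,\qquad \mathbb E[\gamma_i'^2\mid\gamma_i]\le C.$$
The vector $\mathbb E[\gamma'1_{\gamma'\in\mathcal K}\mid\gamma]$ lies in $\mathcal K$. Its $i$th entry is at most $\gamma_i-2\beta+(C\Pr(\gamma'\notin\mathcal K\mid\gamma))^{1/2}$. Thus $\gamma$ has margin $\beta$ with probability tending to one.

For the BSC, scale the LLRs to $\pm1$ and take $p'>p$ at which LP decoding succeeds. Obtain $\gamma'$ by flipping each $+1$ with probability $\eta=(p'-p)/(1-p)$ and dividing the result by $1-\eta$. Then $2\beta=\eta/(1-\eta)$ works.

For the AWGNC, scale the LLRs to $v_i\sim\mathcal N(1,\sigma^2)$ and take $\sigma'>\sigma$ at which LP decoding succeeds. The vector $\gamma'_i=v_i-(1-\sigma/\sigma')$ is a scaled output of the noisier channel, which proves the unclipped case. If $\gamma_i$ is $v_i$ clipped to $[-L,L]$, then $\mathbb E[v_i\mid\gamma_i]\le\gamma_i+\sigma^2/(L-1)$. So the first paragraph applies for large $L$. ∎

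### B. ADMM Formulation

---
**Algorithm 1** ADMM-based LP decoding [3], with averaged output

1: **Initialization:** Set $x_i^0=1$ if $\gamma_i<0$ and $x_i^0=0$ otherwise. Set $y^{-1}=0$. Perform Steps 2 and 3 for $k=0,\dots,T-1$.

2: **Check update:** With $\Pi_{\mathcal P}$ the Euclidean projection,
$$w_j^k=x_{N_j}^k+y_j^{k-1},\qquad z_j^k=\Pi_{\mathcal P}(w_j^k),\qquad y_j^k=w_j^k-z_j^k.$$

3: **Variable update:** $\displaystyle x_i^{k+1}=\frac1{d_v}\Big(\sum_{e\ni i}(z_e^k-y_e^k)-\frac{\gamma_i}{\rho}\Big).$

4: **Output:** Compare $\frac1T\sum_{k<T}x_i^k$ with $\frac12$. A tie counts as an error.

---

### C. Main Results

Fix any penalty parameter $\rho>0$. The constants below depend only on the degrees, $\rho$ and the LLR distribution.

*Theorem 2:* Let the LLR distribution be bounded and LP-decodable. There are $c,C>0$ such that, for every regular Tanner graph, every $T\ge1$, and every variable $i$ whose ball of radius $2T$ contains at most one cycle,
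$$\Pr(\text{Algorithm 1 errs on bit } i)\le C\exp(-cT^\nu).$$

*Corollary 3:* Under the same assumption on the LLRs, there is $C'$ such that $T=\lceil C'(\log n)^{1/\nu}\rceil$ iterations give frame error probability at most $1/n$ on every regular graph of length $n$ whose balls of radius $2T$ each contain at most one cycle. These include all regular graphs of girth greater than $4T$, and all but a vanishing fraction of all regular graphs.

*Theorem 4:* On the AWGNC with $\sigma<\sigma^*$ and unclipped LLRs, for all large $T$, a bit whose ball of radius $2T$ is a tree is wrong with probability at least $\exp(-CT^{2\nu-2})$.

Since $2\nu-2<\nu$, boundedness cannot simply be dropped from Theorem 2. For $(3,6)$-regular codes, clipping raises the exponent from at most $0.87$ to at least $1.43$.

## III. Response of a Subtree

We divide $\gamma$ by $\rho$ and take $\rho=1$. A *run* is the sequence of iterates for some input. Runs are well defined on infinite regular graphs, and they lift to covering trees. The constants $c,C$ may change from line to line, but never depend on the number of iterations.

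### A. Energy Inequalities

For a vector $v$ on the edges, let $v_i$ and $v_j$ be its restrictions to the edges at $i$ and $j$. Let $\bar v_i$ be the mean of $v_i$, and let $v_i^\circ=v_i-\bar v_i\mathbf 1$. We write $|\cdot|$ for the Euclidean norm, and $v^+,v^-$ for positive and negative parts. Steps 2 and 3 give
$$w_i^{k+1}=(\bar z_i^k-\gamma_i/d_v)\mathbf 1+(y_i^k)^\circ.\tag{2}$$
For a *horizon* $K$, which we usually omit from the notation, define
$$X_e=\sum_{k<K}z_e^k,\quad W_e=\sum_{k<K}z_e^ky_e^k,\quad H_j=\sum_{e\ni j}W_e,\quad r_i=|X_i^\circ|,\quad X_i^*=\max_{e\ni i}X_e.$$
Thus $X_e$ is the error accumulated on $e$, and $W_e$ plays the role of the energy sent along $e$ toward its check. Two entries of $X_i$ differ by at most $\sqrt2\,r_i$.

The updates imply
$$(w_i^K)^\circ=-X_i^\circ,\qquad \sum_{k<K}x_i^k=\bar X_i+\bar y_i^{K-1},\qquad \Big|\gamma_i+\sum_{e\ni i}y_e^k\Big|\le d_v\quad(k\ge1).\tag{3}$$
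Also $|\bar y_i^0|\le1$. Consequently
$$|y_e^k|\le C\big(1+|\gamma_i|+X_i^*(k)\big)\quad\text{for } e\ni i,\qquad X_i^*(k)\le k.\tag{4}$$

Let $h(y)=\max_{z\in\mathcal P}\langle z,y\rangle$. Since $z_j^k$ is a projection, for distinct edges $e,e'$ at $j$ we have
$$\langle z_j^k,y_j^k\rangle=h(y_j^k)\ge\max(0,\,y_e^k+y_{e'}^k).\tag{5}$$
In particular $H_j\ge0$. Every point of $\mathcal P$ is a nonnegative combination of binary vectors of weight two, so
$$X_e\le\sum_{e'\ni j,\ e'\ne e}X_{e'}\quad\text{for } e\ni j.\tag{6}$$

We will compare a run with a *reference run*, marked by tildes, and write $\delta z=z-\tilde z$ and so on. Put
$$D_e=\sum_{k<K}\delta z_e^k\,\delta y_e^k,\qquad G_j=\sum_{e\ni j}D_e.$$
At each time,
$$\langle\delta z_j,\delta y_j\rangle=[h(y_j)-\langle\tilde z_j,y_j\rangle]+[h(\tilde y_j)-\langle z_j,\tilde y_j\rangle].\tag{7}$$
Both brackets are nonnegative, so $G_j\ge0$.

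*Lemma 5:* For every variable and horizon,
$$\tfrac12r_i^2+\gamma_i\bar X_i+\sum_{e\ni i}W_e\le C(1+\gamma_i^2),\tag{8}$$
$$\delta\gamma_i\,\delta\bar X_i+\sum_{e\ni i}D_e\le C\big(1+(\delta\gamma_i)^2\big).\tag{9}$$
If $\delta\gamma_i=0$, then $\frac12|\delta w_i^K|^2+\sum_{e\ni i}D_e\le0$.

*Proof:* Let $v^k=y_i^k+(\gamma_i/d_v)\mathbf 1$ and $u^k=z_i^k+v^k$. By (2), $u^{k+1}=\bar z_i^k\mathbf 1+(v^k)^\circ$. Hence
$$|u^{k+1}|^2\le|z_i^k|^2+|v^k|^2=|u^k|^2-2\langle z_i^k,y_i^k\rangle-2\gamma_i\bar z_i^k.$$
Summing over $k$ and using (3) gives (8). Since (2) is linear, the same calculation applies to differences. If $\delta\gamma_i=0$, then $\delta u^k=\delta w_i^k$ and $\delta u^0=0$. ∎

For the rest of this section we work on the infinite regular tree. The reference run has i.i.d. input $\tilde\gamma$ with an LP-decodable distribution.

For an edge $e=(i,j)$, let $\tau_e$ be the component of $j$ after $e$ is deleted. For each of the $b$ other edges $e'=(i',j)$, the $a$ remaining edges at $i'$ form a *family* of *children* of $e$. Let $\mathcal E_u$ be the set of $(ab)^u$ descendants of $e$ in generation $u$. A *skinny tree* from $e$ is obtained by choosing one family of $e$, then one family of each chosen edge, and so on. The endpoints of $f$ are written $i(f)$ and $j(f)$.

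If the input of a run agrees with $\tilde\gamma$ on $\tau_e$, then Lemma 5 gives
$$D_e\ge G_j+\sum_{i'\in N_j\setminus\{i\}}\tfrac12|\delta w_{i'}^K|^2+\sum_{f\in\mathcal E_1}D_f.\tag{10}$$
At a finite horizon, the differences vanish sufficiently deep in $\tau_e$. Iterating (10) therefore yields
$$D_e\ge G(\tau_e)+\tfrac12\sum_{i'\in\tau_e}|\delta w_{i'}^K|^2\ge0,\qquad G(\tau_e):=\sum_{j'\in\tau_e}G_{j'}.\tag{11}$$

### B. Finite Mean of the Accumulated Error

The next proposition is the only place where LP-decodability is used directly.

*Proposition 6:* The quantities $\tilde X_e(\infty)$ and $\tilde H_j(\infty)$ have finite means.

*Proof:* Suppose $\gamma$ has margin $\beta$ on a finite graph. By LP duality at the origin, there is an edge vector $\lambda$ with $\sum_{e\ni i}\lambda_e=\beta-\gamma_i$ and with $\lambda_e+\lambda_{e'}\le0$ for distinct edges at a check.

A check has at most one positive entry of $\lambda$, and its other $b$ entries are then negative and at least as large in magnitude. So $|\lambda^-|\ge\sqrt b\,|\lambda^+|$. A variable with a negative entry has at most $a$ positive entries, so $|\lambda_i^-|\le\sqrt a\,|\lambda_i^+|+|\gamma_i-\beta|$. Since $a<b$, it follows that $|\lambda|^2\le C(n+|\gamma|^2)$.

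We have $\langle\lambda,X\rangle\le0$, and hence $\sum_i(\gamma_i-\beta)\bar X_i\ge-|\lambda||r|$. Summing (8) now gives, for every horizon,
$$\beta\sum_i\bar X_i+\sum_jH_j\le C(n+|\gamma|^2).$$
Fix the horizon and take the sequence of graphs in Definition 1. All the summands are nonnegative local functions of the input. Their averages over the nodes with cycle-free neighborhoods converge in probability to their means on the tree. The inequality holds with probability bounded away from zero, so these means are bounded independently of the horizon. ∎

Put $Y_i=1+|\tilde\gamma_i|+\tilde X_i^*(\infty)$. Then $\mathbb EY_i<\infty$, and $|\tilde y_e^k|\le CY_i$ for $e\ni i$. Almost surely $\tilde z^k\to0$ and $h(\tilde y_j^k)\to0$. By (2), (3) and (5), $\tilde y^k$ converges on every edge to a limit satisfying
$$\sum_{e\ni i}\tilde y_e^\infty=-\tilde\gamma_i,\qquad \tilde y_e^\infty+\tilde y_{e'}^\infty\le0\ \text{ for distinct } e,e'\ni j.\tag{12}$$

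We next bound the multiplier at the top of a subtree. For an integer $R\ge1$, set
$$t=b^R,\qquad F=(ab)^R.$$
Note that $t/F\to0$ and $F/t^2\to0$ as $R\to\infty$. Constants are independent of $R$ until $R$ is fixed in Section IV.

*Lemma 7:* There is a function $\Theta_e\ge0$ of the reference run, with $\mathbb E\Theta_e\le Ca^R$, that has the following property. Take any run whose input agrees with $\tilde\gamma$ on $\tau_e$, any horizon $T$, and any $\zeta\in[0,1]^T$. Then
$$\sum_{k<T}\zeta^k(y_e^k)^+\le G(\tau_e)+\|\zeta\|_1\Big(\Theta_e+\frac{\sqrt{FQ}}t\Big)+(1+V)\Theta_e,\tag{13}$$
where
$$Q=\max_{k\le T}\sum_{i'\in\tau_e}|\delta w_{i'}^k|^2,\qquad V=1+\sqrt Q+\max_{k<T}|\delta y_e^k|.$$

*Proof:* Averaging (5) over the other edges $e'$ at $j(f)$ gives $y_f\le h(y_{j(f)})-\frac1b\sum_{e'}y_{e'}$. By (3), $-y_{e'}$ is at most $CY_{i(e')}$ plus the sum of $y$ over the corresponding family. Iterate this $R$ times, and use $y_f\le CY_{i(f)}+|\delta w_f|$ in generation $R$. Cauchy–Schwarz then gives
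$$(y_e^k)^+\le\sum_{u<R}b^{-u}\sum_{f\in\mathcal E_u}h(y_{j(f)}^k)+C\sum_{u=1}^Rb^{-u}\sum_{f\in\mathcal E_u}Y_{i(f)}+\frac{\sqrt{FQ}}t.$$
At checks in $\tau_e$, all entries of $\delta y_j$ are at most $V$ in magnitude. So (7) gives
$$h(y_j)\le\langle\delta z_j,\delta y_j\rangle+h(\tilde y_j)+V\|\tilde z_j\|_1.$$
Multiplying by $\zeta^k$ and summing proves (13), with
$$\Theta_e=C\sum_{u=0}^Rb^{-u}\sum_{f\in\mathcal E_u}\big(Y_{i(f)}+\tilde H_{j(f)}(\infty)+\|\tilde X_{j(f)}(\infty)\|_1\big).$$
Proposition 6 bounds its mean. ∎

### C. A Persistent Error Costs Energy

From here through Section IV-B, assume $|\tilde\gamma_i|\le L$. Let $-\gamma_*$ be the essential infimum of $\tilde\gamma_i$. We may assume $\gamma_*>0$, since otherwise $z^k=0$ for all $k$ and the decoder makes no errors.

A run is *$f$-compatible* if its input is bounded by $L$ and agrees with $\tilde\gamma$ on $\tau_f$. The input is otherwise arbitrary. Events that quantify over such runs are built from projections of Borel sets, so they are measurable in the completed probability space.

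*Lemma 8:* Almost surely, each edge $f=(i,j)$ has a finite $\kappa_f$ such that every $f$-compatible run satisfies, at every horizon,
$$X_f\le D_f+3r_i+\kappa_f.$$

*Proof:* *Step 1: the cost per unit of error.* Call a compatible run together with a horizon *balanced* if $X_i^*\le2X_f$. Let $\mu_f$ and $\Delta_f$ be the lower limits of $W_f/X_f$ and $D_f/X_f$ over balanced pairs as $X_f\to\infty$. Both are $+\infty$ if $X_f$ is bounded over these pairs. By (11), $\Delta_f\ge0$. The definition of $\mu_f$ involves only the inputs in $\tau_f$.

We have
$$W_f-D_f=\sum_{k<K}z_f^k\tilde y_f^k+\sum_{k<K}\tilde z_f^k\,\delta y_f^k.\tag{14}$$
The first sum is $\tilde y_f^\infty X_f+o(X_f)$, because $0\le z_f^k\le1$. For balanced pairs, (4) gives $|\delta y_f^k|\le C(Y_i+\min(k,X_f))$. Since $\tilde z_f^k$ is summable, dominated convergence shows that the second sum is $o(X_f)$. Therefore
$$\mu_f=\tilde y_f^\infty+\Delta_f\ge\tilde y_f^\infty.\tag{15}$$

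An unbalanced pair has $X_i^*\le3r_i$, and every pair has $X_i^*-3r_i\le X_f$. So if $\Delta'_f=0$ or $0<\Delta'_f<\Delta_f$, then all compatible runs and horizons satisfy
$$\Delta'_f\,(X_i^*-3r_i)\le D_f+O(1).\tag{16}$$
The last term depends only on $f$, $\Delta'_f$ and the reference run. It now suffices to prove that $\mu_f=\infty$ almost surely.

*Step 2: a recursion.* Take an $e$-compatible run, with $j=j(e)$. Write each $z_j^k$ as a nonnegative combination of weight-two vectors. Let $P_{e'}$ be the total coefficient, over $k<K$, of the vector supported on $\{e,e'\}$. Then $\sum_{e'}P_{e'}=X_e$ and $P_{e'}\le X^*_{i(e')}$.

By (7), $G_j\ge-\sum_k\langle z_j^k,\tilde y_j^k\rangle$. By (5), the pairs avoiding $e$ contribute at least $-C\tilde H_j(\infty)$ to the right side. Hence
$$G_j\ge\sum_{e'}P_{e'}(-\tilde y_e^\infty-\tilde y_{e'}^\infty)-o(X_e).$$
Insert this and (16) into (10). Since $r_{i'}\le|\delta w_{i'}^K|+CY_{i'}$, the squares in (10) absorb the terms in $r_{i'}$ at a cost of $O(1)$. Letting $\Delta_f'$ increase to $\Delta_f$, we obtain
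$$\Delta_e\ge\min_{e'}\Big(-\tilde y_e^\infty-\tilde y_{e'}^\infty+\sum_f\Delta_f\Big),$$
where $f$ ranges over the family at $i(e')$. By (12) and (15),
$$\mu_e\ge\min_{e'}\Big(\tilde\gamma_{i(e')}+\sum_f\mu_f\Big).\tag{17}$$

*Step 3: a lower bound.* Take a path through $m$ variables that starts and ends at a variable. These variables have $(a-1)m+2$ edges off the path. By (12) and (15), the sum of $\mu_f$ over those edges, plus the sum of $\tilde\gamma_i$ over the path, is almost surely nonnegative. All these terms are independent, so the inequality also holds for their essential infima. Letting $m\to\infty$ gives
$$\mu_f\ge\mu_*:=\gamma_*/(a-1)\quad\text{almost surely}.$$

*Step 4: excluding finite values.* Rewrite (17) as
$$\mu_e-\mu_*\ge\min_{e'}\Big(\tilde\gamma_{i(e')}+\gamma_*+\sum_f(\mu_f-\mu_*)\Big).$$
Both $\tilde\gamma_i+\gamma_*$ and $\mu_f-\mu_*$ are nonnegative. If $\mu_e<\infty$, following the minimizing families gives an infinite skinny tree on which $\sum(\tilde\gamma_i+\gamma_*)<\infty$. Some edge $f$ then has an infinite skinny tree whose variables in $\tau_f$ all have negative input.

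Suppose this has positive probability. Let $U$ be the set of variables with negative input all of whose edges have such a tree. By independence, $\Pr(i\in U)>0$. A check adjacent to $U$ has at least two neighbors in $U$, since the next variable of the skinny tree also belongs to $U$.

Consider $\mathbb E[\tilde y_e^\infty1_{i(e)\in U}]$, which is the same for all edges. Summing around a check and using (12) shows that it is nonpositive. Summing around a variable shows that it is positive. This contradiction proves $\mu_e=\infty$. ∎

### D. Sparse Sets and Skinny Trees

Lemma 8 gives no rate, and the edges with large $\kappa_f$ are dependent. We show that skinny trees nevertheless meet them rarely.

A graph or set of edges is *$\xi$-sparse up to size $s$* if each subset $A$ of at most $s$ edges has at least $|A|/(1+\xi)$ endpoints. For each $\xi\in(0,1)$ there are $\alpha>0$ and a locally tree-like sequence of regular graphs that are $\xi$-sparse up to size $\alpha n$. Indeed, in a random regular graph, the expected number of sets of $v\le2\alpha n$ nodes spanning more than $(1+\xi)v$ edges is at most
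$$(Cn/v)^v(Cv/n)^{(1+\xi)v}\le\big(C'(v/n)^\xi\big)^v.$$
For small $\alpha$, the sum over $v$ tends to zero. We use these graphs only as a counting device.

Call a random edge set *local* if membership is decided by an isomorphism-invariant rule applied to the inputs within some fixed radius.

*Lemma 9:* There is an integer $\ell=\ell(a,b)$ with the following property. For each $\epsilon>0$ there is $\epsilon'>0$ such that, if $B$ is local with $\Pr(e\in B)\le\epsilon'$ and $q$ is a multiple of $\ell$, then with probability at least $1-\epsilon$ no skinny tree from $e$ has more than half of its generation-$q$ edges in $B$.

*Proof:* For $g\ge0$ on the edges, let $\Phi g(e)$ be the largest mean of $g$ over a family of $e$. Then $\Phi^qg(e)$ is the largest mean over generation $q$ of a skinny tree. Put $\theta=1/(8a^2b^2)$, fix $u$ with $a^{-u}\le\theta/2$, and let $\ell>u$.

Work on the sparse graphs above, with $\xi$ small in terms of $\ell$. We claim that, for some $\alpha'>0$, every edge set $A$ with $|A|\le\alpha'n$ satisfies
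$$\#\{e:\Phi^\ell1_A(e)>\theta\}\le C_0\,a^{-\ell}|A|,\tag{18}$$
where $C_0$ depends only on $a$ and $b$.

A chain of children $e=e_0,e_1,\dots,e_\ell$ traces a non-backtracking walk of $2\ell$ steps after $e$. The walks ending in $A$ use at most $2\ell(ab)^\ell|A|$ edges. By sparsity, deleting at most a fraction $2\xi$ of these edges leaves at most one cycle in each component. Orient the remaining edges so that each node has at most one incoming edge. For small $\xi$, at most $a^{-\ell}|A|$ edges $e$ have a walk through a deleted edge.

Any other $e$ counted in (18) has a skinny tree with more than $\theta a^\ell$ walks ending in $A$. Those whose first $2u$ steps all oppose the orientation share these steps, so there are at most $a^{\ell-u}\le\theta a^\ell/2$ of them. A non-backtracking walk that once follows the orientation continues to follow it. So for each of the other walks, $e_\ell$ determines $e_u,\dots,e_{\ell-1}$. The whole graph has at most $(ab)^u|A|$ such chains. This proves (18), with $C_0=1+2(ab)^u/\theta$.

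Now suppose that $g$ has support of size at most $\alpha'n$ and that $\#\{g>s\}\le Ns^{-\ell/2}$ for all $s>0$. If $\Phi^\ell g(e)>s$, then either $g>s/(2\theta)$ somewhere in generation $\ell$, or $\Phi^\ell1_{\{g>s/2\}}(e)>\theta$. Hence
$$\#\{\Phi^\ell g>s\}\le\big((ab)^\ell(2\theta)^{\ell/2}+C_0a^{-\ell}2^{\ell/2}\big)Ns^{-\ell/2}\le\tfrac12Ns^{-\ell/2},$$
once $\ell$ is fixed large enough.

Choose $s_m=s_02^{-2m/\ell}$ with $\sum_{m\ge0}s_m=\frac12$. Let $g_0=1_B$, and obtain $g_m$ from $\Phi^\ell g_{m-1}$ by replacing all values at most $s_m$ by zero. Suppose $|B|s_0^{-\ell/2}\le\alpha'n$. Induction gives
$$\#\{g_m>s\}\le2^{-m}|B|s^{-\ell/2},\qquad |\operatorname{supp}g_m|\le|B|s_0^{-\ell/2}.$$
Also $\Phi^{m\ell}1_B\le g_m+\frac12$. So at most $|B|s_0^{-\ell/2}$ edges have $\Phi^{m\ell}1_B>\frac12$.

Finally, apply the rule defining $B$ on the sparse graphs, wherever the relevant ball is a tree, and let $n\to\infty$. The law of large numbers gives the lemma for small enough $\epsilon'$. The choice of $\epsilon'$ depends neither on $q$ nor on the radius of the rule. ∎

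*Lemma 10:* For each $\epsilon>0$ there is $C_1$ such that, for every horizon $T$ and every multiple $q$ of $\ell$, with probability at least $1-\epsilon$ all $e$-compatible runs satisfy
$$D_e\ge\tfrac12a^qX_e-C_1(ab)^q.$$

*Proof:* Let $B$ consist of the edges $f$ for which some $f$-compatible run has $X_f>D_f+3r_{i(f)}+\kappa$ at horizon $T$. This set is local. By Lemma 8, a large constant $\kappa$ makes $\Pr(f\in B)$ as small as we wish, uniformly in $T$.

For $f\in\mathcal E_u$, let $m(f)\le a^{q-u}$ be the least number of edges of $\mathcal E_q\setminus B$ in a skinny tree from $f$. By Lemma 9, $m(e)\ge a^q/2$ with probability at least $1-\epsilon/2$. Since $m(f)$ is the least sum of $m$ over a family, (6) gives
$$m(f)X_f\le\sum_{f'\text{ child of }f}m(f')\,(X_{f'}+2r_{i(f')}).$$
Iterate this, and then use the definition of $B$ and $D_f\ge0$. The result is
$$\tfrac12a^qX_e\le\sum_{f\in\mathcal E_q}(D_f+\kappa)+5\sum_{u=1}^qa^{q-u}\sum_{f\in\mathcal E_u}r_{i(f)}.$$
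Since $r_i\le|\delta w_i^T|+CY_i$, a variable of generation $u$ contributes at most $\frac12|\delta w_i^T|^2+Ca^{2(q-u)}Y_i$ to the last term. Applying (10) through $q$ generations gives
$$\tfrac12a^qX_e\le D_e+\kappa(ab)^q+C\sum_{u=1}^qa^{2(q-u)}\sum_{f\in\mathcal E_u}Y_{i(f)}.$$
Because $b>a$, the last term has mean $O((ab)^q)$. Markov's inequality completes the proof. ∎

### E. Good and Tame Edges

Fix the horizon $T$. For $f=(i,j)$, put $A_f=W_f+r_i^2/(4d_v)$.

*Definition 2:* Consider all $f$-compatible runs with $X_f<t$. The edge $f$ is *$\eta$-tame* if they all satisfy $A_f\ge-\eta F$. It is *$c_1$-good* if they all satisfy the following:

- (G1) If $X_i^*\ge t/b$, then $A_f\ge c_1F$.
- (G2) If $\zeta\in[0,1]^T$ and $\|\zeta\|_1\le t$, then $c_1\sum_k\zeta^k(y_f^k)^+\le F+A_f^+$.

These properties depend only on the inputs in $\tau_f$ within distance $O(T)$ of $f$. They are therefore independent for disjoint subtrees. The reference run is needed only to estimate their probabilities.

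*Proposition 11:* Let $R\to\infty$ through multiples of $\ell$. The following hold uniformly in $T$. For each $\eta>0$, $\Pr(f\text{ is }\eta\text{-tame})\to1$. For each $\epsilon>0$ there is $c_1\in(0,1]$ such that $\Pr(f\text{ is }c_1\text{-good})\ge1-\epsilon$ for all large $R$.

*Proof:* First consider runs with $X_i^*\ge C_2t$, where $C_2$ is a large constant. Then $r_i\ge X_i^*/3$. By (4), both $|W_f|$ and the sum in (G2) are at most $CtX_i^*$. Thus $A_f\ge(X_i^*)^2/(72d_v)$, and all the required inequalities follow.

In the remaining runs $|y_f^k|\le Ct$. By (14), at every horizon $K\le T$,
$$|W_f-D_f|\le CtY_i^2.\tag{19}$$
For any fixed $\eta$, this is at most $\eta F$ with probability tending to one. Since $D_f\ge0$, tameness follows. In what follows we may assume that the bound in (19) is an arbitrarily small fixed multiple of $F$, and that $Y_i\le t$.

For (G1), suppose first that $X_f<t/(2b)$. Then $r_i^2\ge t^2/(8b^2)$, so $A_f\ge F$ for large $R$. Otherwise apply Lemma 10 with failure probability $\epsilon/3$ and $q=R-q_0$. Here $q_0$ is a fixed multiple of $\ell$ with $b^{q_0-1}\ge4(C_1+1)$. We get $D_f\ge(ab)^{-q_0}F$, and (19) gives $A_f\ge\frac12(ab)^{-q_0}F$.

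For (G2), let $\Psi\le Ct^2$ be the maximum of $\sum_k\zeta^k(y_f^k)^+$ over the allowed $\zeta$. The choice $\zeta=z_f$ is allowed, so $D_f(K)\le\Psi+F$ for all $K\le T$. By (11), the quantities in Lemma 7 satisfy
$$Q\le2(\Psi+F),\qquad V\le Ct,\qquad G(\tau_f)\le A_f^++F.$$
With probability at least $1-\epsilon/3$ we have $\Theta_f\le Ca^R/\epsilon$. Then (13) gives
$$\Psi\le A_f^++CF/\epsilon+\sqrt{2F(\Psi+F)}.$$
Hence $\Psi\le2A_f^++CF/\epsilon$, which is (G2). ∎

## IV. Bounds on the Error Probability

### A. Clusters of Heavy Checks

Now run the decoder to horizon $T$ on a regular graph with i.i.d. input. An edge is good or tame if its lift to the covering tree is.

We choose the constants in the following order. Let $d=d_vd_c$, and choose $\varphi>0$ with $\mathrm e\,d\,3^d\mathrm e^{-\varphi/2}\le\mathrm e^{-1}$. Take $c_1$ from Proposition 11 with $\epsilon=\mathrm e^{-16a\varphi}$. Then put
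$$M=\frac{2a+2}{c_1},\qquad \eta=\frac{c_1}{64ad},\qquad \xi=\frac1{6(d_c+1)},$$
and give each edge the weight
$$\omega_f=16a\,1_{\{f\text{ not }c_1\text{-good}\}}+\frac{64aM}{c_1}\,1_{\{f\text{ not }\eta\text{-tame}\}}.$$
The scale $R$ is chosen last, as a large multiple of $\ell$ independent of $T$. By Proposition 11, we may assume $\mathbb E\,\mathrm e^{\varphi\omega_f}\le3$ on the tree.

A check is *heavy* if one of its edges has $X_e\ge t$ or $|W_e|\ge MF$. Two checks are adjacent if they share a variable, and a *cluster* is a connected component of heavy checks. For a set $S$ of checks, $\partial S$ is the set of edges joining a variable of $S$ to a check outside $S$.

*Lemma 12:* Let $S$ be a union of clusters with $N<\infty$ checks, and let $U$ be its set of variables. Suppose the edges at the checks of $S$ are $\xi$-sparse up to every size. For large $R$,
$$\sum_{f\in\partial S}\omega_f\ge N.\tag{20}$$
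Moreover, $\sum_{i\in U}(\bar X_i+r_i^2)\le CMFN$.

*Proof:* We may assume $N\ge1$. Every $f\in\partial S$ belongs to a check that is not heavy, so $X_f<t$ and $|W_f|<MF$.

*Energy available.* Let $Z$ be the sum of $X_e$ over the edges at $U$. For $s\ge t$, those edges with $X_e>s$ belong to checks of $S$. Apply sparsity to them and integrate over $s$:
$$Z-CtN\le(1+\xi)\Big(\sum_{i\in U}X_i^*+\sum_{j\in S}\max_{e\ni j}X_e\Big)\le(1+\xi)\Big(\frac Z3+\sum_{i\in U}r_i+\frac Z2\Big).$$
The last step uses $d_v\ge3$ and (6). Since $\xi\le1/30$, we get $Z\le C(tN+\sum_Ur_i)$. Summing (8) over $U$ now gives
$$\sum_{j\in S}H_j+\sum_{f\in\partial S}W_f+\frac14\sum_{i\in U}r_i^2\le CtN.$$
These two bounds prove the last assertion of the lemma. They also give
$$\sum_{j\in S}H_j+\sum_{f\in\partial S}A_f\le CtN.\tag{21}$$

*Checks near the boundary.* Let $m_i$ be the number of checks of $S$ at $i$. By sparsity,
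$$\sum_{j\in S}\sum_{i\in N_j}\Big(1-\frac1{m_i}\Big)=d_cN-|U|\le N+\xi(N+|U|)\le\frac76N.$$
So the inner sum is less than $4/3$ for at least $N/8$ checks. Such a check has at most two variables with $m_i\ge2$, and at most one with $m_i\ge3$. Since $d_c\ge4$, it has two variables with $m_i=1$. Since $d_v\ge3$, all but at most one of its variables have an edge in $\partial S$.

Suppose that (20) fails. Then fewer than $N/(16a)$ boundary edges are not good, and each shares a variable with at most $a$ checks of $S$. So at least $N/16$ of the checks just described have only good boundary edges at their variables. We claim that each of them satisfies
$$H_j+\sum_{f\in\partial S:\ i(f)\in N_j}A_f^+\ge c_1F.\tag{22}$$

*Energy required.* If $X_e\ge t$ for an edge at $j$, then by (6) two edges at $j$ have $X\ge t/b$. One of their variables has a boundary edge, and (G1) gives (22).

Otherwise some edge $e$ at $j$ has $X_e<t$ and $|W_e|\ge MF$. Whenever $z_e^k>0$, some even-weight vector containing $e$ maximizes $\langle\cdot,y_j^k\rangle$. Removing $e$ and another edge $e'$ from it shows that $y_e^k+y_{e'}^k\ge0$. Thus $|y_e^k|$ is at most the largest entry of $y_j^k$.

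Let $e_1,e_2$ join $j$ to two variables with $m_i=1$. At least one of them differs from the position of that largest entry. By (5) and (3), whenever $z_e^k>0$,
$$|y_e^k|\le h(y_j^k)+(y_{e_1}^k)^-+(y_{e_2}^k)^-\le h(y_j^k)+C+\sum_f(y_f^k)^+.$$
Here $f$ ranges over the $2a$ boundary edges at those two variables. Multiply by $z_e^k$, sum over $k$, and apply (G2) with $\zeta=z_e$:
$$MF\le H_j+Ct+c_1^{-1}\Big(2aF+\sum_fA_f^+\Big).$$
For large $R$ we have $Ct\le F$, and (22) follows from the choice of $M$.

*Comparison.* Summing (22) gives
$$\sum_{j\in S}H_j+\sum_{f\in\partial S}A_f^+\ge\frac{c_1FN}{16a}.$$
There are at most $dN$ boundary edges. Fewer than $c_1N/(64aM)$ of them are not tame, and all have $A_f\ge-MF$. Hence
$$\sum_{f\in\partial S}A_f^-\le\eta F\,dN+\frac{c_1FN}{64a}=\frac{c_1FN}{32a}.$$
So (21) implies $c_1F/(32a)\le Ct$, which is false for large $R$. ∎

*Proposition 13:* For a suitable fixed $R$, in an infinite connected regular graph with at most one cycle, a given check lies in a cluster of at least $m$ checks with probability at most $C\mathrm e^{-m}$, uniformly in $T$.

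*Proof:* Call a finite connected set $S$ of checks *exceptional* if $\sum_{\partial S}\omega_f\ge|S|/2$. In a graph with at most one cycle, all but at most two edges of $\partial S$ lead into disjoint trees, so their weights are independent. A set of size $N$ is therefore exceptional with probability at most $C3^{dN}\mathrm e^{-\varphi N/2}$. At most $(\mathrm ed)^N$ connected sets of size $N$ contain a given check $j$. Thus
$$\Pr(j\text{ lies in an exceptional set of size at least }m)\le C\mathrm e^{-m}.\tag{23}$$
In such a graph, every finite edge set has at least as many endpoints as edges. So every finite cluster is exceptional by Lemma 12. It remains to exclude infinite clusters.

We first do this on the tree, using the finite graphs of Section III-D that are $\xi$-sparse up to size $\alpha n$. On the tree, $X_e\le Y_{i(e)}$ and $|W_e|\le CY_{i(e)}^2$. The probability of being heavy therefore tends to zero as $R\to\infty$, uniformly in $T$. Fix $R$ so large that, on the finite graphs, the heavy checks have at most $\alpha n$ edges with probability tending to one.

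On that event, let $S$ be the union of all clusters of size at least $m$. Partition it into connected pieces of sizes between $m$ and $dm$. To do this, repeatedly cut from a rooted spanning tree a lowest subtree of size at least $m$, and attach the final remainder to an adjacent piece. Every edge of $\partial S$ is a boundary edge of some piece. So (20) gives
$$|S|\le\tfrac12|S|+C\cdot\#\{\text{checks in exceptional pieces}\}.$$
For fixed $m$ and $T$, lying in a cluster of size at least $m$ is a local event. So is lying in an exceptional set of size between $m$ and $dm$. Take expectations, let $n\to\infty$, and use (23). This proves the proposition on the tree, where clusters are therefore almost surely finite.

In a graph with one cycle, an infinite cluster would contain an infinite connected set of heavy checks in one hanging tree, at distance more than $2T+2$ from the cycle. There the heavy set has the same law as on the tree. So this event also has probability zero. ∎

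### B. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2:* The output at $i$ depends only on its ball of radius $2T$. By attaching trees, we extend this ball to an infinite regular graph with at most one cycle. The scale $R$ is now fixed, so $t$, $F$ and $M$ are constants.

Suppose $X_e\ge t$, and let the cluster of $j(e)$ have $N$ checks. Let $X'$ equal $X$ on the edges of these checks and zero elsewhere, and put $r_i'=|(X_i')^\circ|$. Boundary edges have $X_f<t$, so Lemma 12 gives
$$\sum_fX_f'\le CN,\qquad \sum_i(r_i')^2\le CN.$$
The vector $X'$ satisfies (6), and hence $aX_f'\le\sum_{f'}(X'_{f'}+2r'_{i(f')})$, summed over the children of $f$. Iterate this $q$ times in the covering tree. Since the graph has at most one cycle, each of its edges occurs at most twice in any one generation. By Cauchy–Schwarz,
$$X_e\le a^{-q}\sum_{f\in\mathcal E_q}X_f'+2\sum_{u=1}^qa^{-u}\sum_{f\in\mathcal E_u}r'_{i(f)}\le Ca^{-q}N+C(b/a)^{q/2}\sqrt N.$$
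Taking $q=\lceil\log_{ab}N\rceil$ gives $X_e\le Cb^q\le C'N^{1/\nu}$.

By (3), an error at $i$ implies $X_i^*\ge T/2-C$. For large $T$, a check adjacent to $i$ then lies in a cluster of size at least $cT^\nu$. Proposition 13 gives the bound, and enlarging $C$ covers small $T$. ∎

*Proof of Corollary 3:* Apply the union bound over the $n$ bits. If the girth exceeds $4T$, every ball of radius $2T$ is a tree. A ball with two cycles contains a connected subgraph with $O(T)$ nodes and more edges than nodes. In a random regular graph, the expected number of such subgraphs is at most $\mathrm e^{O(T)}/n$. This tends to zero because $T=o(\log n)$. ∎

### C. Unclipped Gaussian LLRs

*Proof of Theorem 4:* We may work on the tree. Proposition 6 and Lemma 7 apply, since they do not assume bounded inputs. Obtain $\gamma$ from $\tilde\gamma$ by resampling the input at the given variable $i$. Let $R=\lceil\log_bT\rceil$, so that $T\le t\le bT$, and let $A$ be a large constant.

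With probability at least $1/2$, we have $Y_i\le C$ and $\Theta_f\le Ca^R$ for all $f\ni i$. Independently, $-\gamma_i\in[Aa^R,2Aa^R]$ with probability at least $\exp(-CA^2a^{2R})$. Assume that both events occur. For large $T$, the number $B=\tilde\gamma_i-\gamma_i$ then lies in $[Aa^R/2,\,3Aa^R]$, and $B=o(T)$.

By (9), $\sum_{f\ni i}D_f(K)\le B\bar X_i(T)+CB^2$ for every $K\le T$. By (11) and (4), for large $T$,
$$\sum_{f\ni i}G(\tau_f)\le B\bar X_i+CB^2,\qquad Q\le CAF,\qquad V\le Ct,$$
with $C$ independent of $A$. On the other hand, (3) gives $\sum_{f\ni i}y_f^k\ge B-C$ for $k\ge1$. Sum (13) over $f\ni i$, with $\zeta=\mathbf 1$:
$$(T-1)(B-C)\le B\bar X_i+CB^2+C\sqrt A\,F.$$
Since $BT\ge AF/(2b)$, we obtain $\bar X_i/T\ge1-C/\sqrt A-o(1)$. For a large fixed $A$, this exceeds $3/4$. Also $\bar y_i^{T-1}>0$, so (3) shows that bit $i$ is wrong. Finally, $a^{2R}\le a^2T^{2\nu-2}$. ∎

## V. Conclusion

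For regular LDPC codes with $3\le d_v<d_c$ and bounded LLRs, the averaged ADMM iterate decodes almost every code in $O((\log n)^{1/\nu})=o(\log n)$ iterations, at every noise level below the LP threshold. On the Gaussian channel the clipping level must be sufficiently large, and clipping strictly improves the decay of the bit error probability.

The constants are not explicit, because Lemma 8 is qualitative. We have not proved the same bound for the last iterate or for the residual stopping rule of [3], and the averaged output carries no maximum-likelihood certificate. It also remains open whether the exponent $\nu$ is optimal for bounded LLRs, and whether the result extends to irregular codes.
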